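# All-Pairs Shortest Paths with Real Edge Weights: Subcubic Circuits without Branching, and Exponent 11/4 with Unit-Cost Additions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the min-plus product of two $n\times n$ matrices is computed exactly, on all real inputs, by nonuniform circuits with $O(n^{2.9999})$ gates $+$, $-$ and $\min$. Without subtraction, cubic size is necessary. The same technique gives a deterministic algorithm for all-pairs shortest paths (APSP) with real weights and no negative cycles, on the real RAM with unit-cost addition, subtraction and comparison. It takes $O(n^{11/4+\varepsilon})$ time for every $\varepsilon>0$ with the recent bound $\omega\le9/4$, and $O(n^{2.936})$ time with Strassen's algorithm alone. The previous bound in this model was $O(n^{2.9929729})$. The algorithm keeps integers of about $n$ bits in real registers, so it gives no new bound on the word RAM.

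## 1 Introduction

APSP asks for the distance between each ordered pair of vertices of a weighted directed graph. We allow arbitrary real weights and exclude negative cycles. Logarithmically many *min-plus products* $(A\star B)_{ij}=\min_k(A_{ik}+B_{kj})$ solve the problem.

The Floyd–Warshall algorithm is a fixed sequence of additions and minima. Kerr [Ker] proved that such a sequence needs $\Omega(n^3)$ operations for the min-plus product. Fredman [Fre] went below $n^3$ with two further resources, subtraction and branching on comparisons, and Williams [Wil] reached $n^3/2^{\Omega(\sqrt{\log n})}$. Alman and Vassilevska Williams [AV] obtained the first polynomial saving, with expected time $O(n^{2.998})$ for real weights. Chan, Itakura, Ma and Yu [CIMY] obtained $O(n^{2.9997})$ deterministically, and Essayag and Zabokritskiy [EZ] improved this to $O(n^{2.9929729})$. All these algorithms use both resources. We show that subtraction alone gives a polynomial saving.

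A *circuit* has real inputs and gates $+$, $-$, $\min$ of fan-in two. Its size is its number of gates.

**Theorem 1.1.** *For every $n$ there is a circuit of size $O(n^{2.9999})$ that computes $A\star B$ for all $A,B\in\mathbb R^{n\times n}$. There is also a circuit of this size that computes all distances in a complete directed $n$-vertex graph with real weights and no negative cycle.*

The proof is probabilistic, so the circuits are nonuniform, and the hidden constant is enormous. Subtraction is known to help in other tropical computations, such as minimum spanning trees [FGK, HS]; see [Juk]. A recent construction [VEF] converts Boolean circuits for optimization into circuits valid on all real objectives. Its overhead is polynomial, which does not preserve a subcubic bound.

With branching we obtain a much larger saving. We use the model of [EZ]: additions, subtractions and comparisons of reals have unit cost, the constant $1$ is available, and integer operations and memory addresses are charged by the bit. Let $\omega$ be the exponent of matrix multiplication, which is the same over $\mathbb Q$ and $\mathbb C$ [BCS, Chapter 15].

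**Theorem 1.2.** *In this model, for every fixed $\varepsilon>0$, real min-plus products and real-weight APSP without negative cycles can be computed deterministically in time*
$$O\big(n^{\max\{11/4,\ (6+\omega)/3\}+\varepsilon}\big).$$
*This is $O(n^{11/4+\varepsilon})$ with $\omega\le9/4$ [OAI], and $O(n^{2.936})$ with Strassen's algorithm [Str].*

Yuval [Yuv] computed integer min-plus products by multiplying very large numbers, and Fischer, Polak and Schmidt [FPS] carry that route over to real weights. The model of [EZ] excludes it by forbidding multiplication; see [CVX22] for a discussion of such models. Theorem 1.2 shows that large numbers remain powerful when they can only be added.

Both theorems start from a feature exploited in [EZ]: many ordinary matrix products are needed at the same positions. We add these products together after shifting each into its own range of digits. Only one operand becomes large, so additions suffice to compute the sum. We then unpack the requested entries and never read the others.

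Section 2 gives the algorithm, and Sections 3 and 4 implement it. Sections 5 and 6 build continuous substitutes for addresses, tables and lists. Section 7 applies them to a small tile of the product, and Section 8 assembles the circuit. Throughout, $\widetilde O$ hides powers of $\log n$.

## 2 The min-plus algorithm

### 2.1 Incumbents and matches

Repeat rows and columns so that $n=2^\ell$. At an output $o=(i,j)$, write $k\prec p$ if $(A_{ik}+B_{kj},k)$ is lexicographically smaller than $(A_{ip}+B_{pj},p)$. By Fredman's trick,
$$k\prec p\iff (A_{ik}-A_{ip},\,k-p)<(B_{pj}-B_{kj},\,0).\tag{1}$$
For fixed $k,p$ this compares a *row key* with a *column key*.

As in [CVX23, EZ], each output has an *incumbent* $\pi_o$ from a small common set of candidates. The *rank* of a candidate at $o$ is the number of candidates preceding it. The candidates preceding $\pi_o$ are *improving*.

We use the modular encoding of comparisons from [EZ, Section 7.1]. For fixed $k,p$, number the $2n$ keys in (1) in increasing order from zero, with columns first among equal keys. These numbers have $\ell+1$ bits. For a prime $q$, call $(k,b)$ a *match* at $(i,j)$ if

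- bit $b$ is $0$ in the number of row $i$ and $1$ in the number of column $j$, and
- the prefixes of the two numbers above bit $b$ are congruent modulo $q$.

The match is *true* if the prefixes are equal. A candidate $k\prec p$ has exactly one true match, and other candidates have none.

### 2.2 Selection, listing and completion

> **Algorithm 1: Exact min-plus product**, with a parameter $G\le n$
> 1. Choose $\widetilde O(G)$ candidates and assign every output an incumbent among them of rank less than $n/G$.
> 2. For each chosen $p$, with $W_p=\{o:\pi_o=p\}$, perform lines 3–5.
> 3. Among the first $G$ primes, find the $q$ with the fewest matches on $W_p$.
> 4. List the matches modulo $q$ at every output in $W_p$.
> 5. At each of these outputs, return the least score among $p$ and the listed candidates.

**Guarantees of the subroutines.** Line 1 takes $\widetilde O(n^2G^3)$ time (Lemma 4.1). For one pair $p,q$, counting the matches at all outputs takes $\widetilde O(n^2)$ time (Lemma 3.1). Listing them on $W_p$ takes $\widetilde O(qn^{\omega+\varepsilon})$ time plus $\widetilde O(1)$ per match (Lemma 3.2).

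*Proof of Theorem 1.2.* Every improving candidate is listed, so the result is exact. A nonzero difference of two prefixes has at most $\ell$ prime divisors. Averaging over the $G$ primes shows that the chosen one gives at most $|W_p|\,n(1+\ell(\ell+1))/G$ matches on $W_p$. Also $q=\widetilde O(G)$. The total time is therefore
$$\widetilde O\big(n^2G^3+G^2n^{\omega+\varepsilon}+n^3/G\big).$$
Take $G=\lceil n^{\min\{1/4,(3-\omega)/3\}}\rceil$ and adjust $\varepsilon$. APSP follows by repeated squaring, after missing edges receive a large finite weight [EZ, Section 2.3]. ∎

## 3 Counts and lists in one register

Doubling and adding multiplies a real by a $b$-bit integer in $O(b)$ operations. Doubling also produces the table $1,2,4,\dots,2^N$ in $N$ operations. Given this table and a register holding an integer in $[0,2^N)$, we can find its leading one by binary search and subtract it. Thus its binary ones can be listed in $\widetilde O(1)$ time each when $N\le n^{O(1)}$.

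**Lemma 3.1 (Counts).** *Let $\mathcal F$ be a list of $n^{O(1)}$ predicates on outputs $(i,j)$. Suppose each is a conjunction of at most two conditions, each requiring a key of column $j$ to lie in an interval determined by row $i$. Given the keys and intervals, we can count the satisfied predicates at every output in $\widetilde O(n|\mathcal F|+n^2)$ time.*

*Proof.* Let $M$ be the least power of two above $|\mathcal F|$, and give column $j$ the weight $M^j$. For each predicate, a two-dimensional range tree gives every row the total weight of its qualifying columns, in $\widetilde O(n)$ operations altogether. Add these totals over $\mathcal F$. The base-$M$ digits of the sum for row $i$ are its $n$ counts, and reading them takes $\widetilde O(n)$ time. ∎

Matches modulo $q$ are described by $n(\ell+1)$ such predicates, each an equality of a bit and a residue.

**Lemma 3.2 (Lists).** *For fixed $p,q$, after $\widetilde O(qn^{\omega+\varepsilon})$ time we can list the $t$ matches at any given output in $\widetilde O(1+t)$ time.*

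*Proof.* Use inner indices $(k,b,\sigma)$ with $0\le\sigma<q$. Let $X_{i,(k,b,\sigma)}=1$ if the number of row $i$ for candidate $k$ has bit $b$ equal to $0$ and prefix residue $\sigma$. Let $Y_{(k,b,\sigma),j}=2^{k(\ell+1)+b}$ if the number of column $j$ has bit $b$ equal to $1$ and prefix residue $\sigma$. All other entries are zero. The binary ones of $(XY)_{ij}$ are exactly the matches at $(i,j)$.

Split $XY$ into $q(\ell+1)$ square products. Fix a rational bilinear formula with exponent below $\omega+\varepsilon$, clear its denominators and apply it recursively. This computes $\Delta XY$ for a known positive integer $\Delta=n^{O(1)}$.

Every linear form in the entries of $X$ is an $O(\log n)$-bit integer. Every multiplication therefore has a short integer as one factor and costs $O(\log n)$ real additions. Finally, read the requested entry using the table $\Delta,2\Delta,4\Delta,\dots$ of length $\widetilde O(n)$. ∎

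## 4 A common candidate set

A random set of $\widetilde O(G)$ candidates would serve in line 1. The deterministic selection of [EZ] applies to blocks of few candidates, whereas we need all $n$ at once.

We use small-bias sets. A multiset $\Sigma\subseteq\mathbb F_2^d$ has *bias* at most $\beta$ if $|\mathbb E_{\sigma\in\Sigma}(-1)^{\sigma\cdot y}|\le\beta$ for all $y\ne0$. One of size $O((d/\beta)^2)$ can be constructed deterministically, in time polynomial in $d$ and $\log(1/\beta)$ per element [AGHP].

**Lemma 4.1.** *Line 1 of Algorithm 1 can be performed deterministically in $\widetilde O(n^2G^3)$ time.*

*Proof.* Identify the candidates with $\mathbb F_2^\ell$ and start with any common incumbent. Call an output *active* if its incumbent has rank at least $n/G$. Each round adds a set $Q$ of $\widetilde O(G)$ candidates. For at least half of the active outputs, $Q$ will contain a candidate whose rank is at most $5/7$ of the incumbent's rank.

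An output needs only $O(\ell)$ such improvements. Each round thus reduces the total number still needed by a fraction $\Omega(1/\ell)$, and $O(\ell^2)$ rounds suffice. Between rounds we update the incumbents directly and compute their ranks by Lemma 3.1.

*Two statistics.* Fix a round. For an active output, let $S$ be its improving set and $s=|S|$. For a subspace $Q$, put
$$a(Q)=\frac{n}{|Q|s}\,|Q\cap S|,\qquad b(Q)=\frac{n}{|Q|s}\sum_{g\in Q\cap S}\frac{\operatorname{rank}(g)}s .$$
For the whole space, $a=1$ and $b<1/2$. Put $\eta=1/(400\ell)$. We replace $Q$ by a hyperplane of $Q$ as long as $|Q|\ge G/\eta^2$. We shall ensure that each step has mean change $|\Delta a|+|\Delta b|$ at most $21\eta$, the mean being over active outputs.

The mean total change then stays below $1/16$. In particular, the mean of $a$ stays below $2$. At the end, half of the active outputs have $a\ge7/8$ and $b\le5/8$. For them the average rank in $Q\cap S$ is $sb/a\le5s/7$, as required.

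*A good hyperplane exists.* Draw a linear functional $\chi$ on $Q$ from a multiset of bias $\eta^2$ and size $\widetilde O(1)$. For $\chi\ne0$ and $Q'=\ker\chi$, both changes have the form
$$\frac n{|Q|s}\sum_{g\in Q\cap S}w_g(-1)^{\chi(g)},\qquad 0\le w_g\le1 .$$
Since $n/(|Q|s)\le\eta^2$, this expression has second moment at most $\eta^2(a+a^2)$. Its expected absolute value is at most $\eta(1+a)$. Moreover $\Pr[\chi=0]\le1/|Q|+\eta^2\le1/2$. Some nonzero $\chi$ therefore has mean change at most $12\eta$.

*Evaluating a hyperplane.* Lemma 3.1, applied once for each distinct incumbent, computes $a(Q)$ exactly. To estimate $b(Q)$, take a linear surjection $\varphi:\mathbb F_2^\ell\to Q$. Then
$$s^2b(Q)=\#\{(y,k):k\prec\varphi(y)\prec\pi_o\}.$$
Take $\Sigma\subseteq\mathbb F_2^\ell$ of bias $\beta=\eta/(\ell G)$ and size $\widetilde O(G^2)$, and define
$$s^2\,\widehat b(Q)=\frac n{|\Sigma|}\,\#\{(y,\sigma)\in\mathbb F_2^\ell\times\Sigma:\ y+\sigma\prec\varphi(y)\prec\pi_o\}.$$
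Lemma 3.1 computes $\widehat b$ in $\widetilde O(n^2G^2)$ time per incumbent.

Classify the pairs counted by $b$ according to the highest bit in which the ranks of $k$ and $\varphi(y)$ differ. Each of the $\ell$ classes is a union of rectangles $Y\times K$ with pairwise disjoint sides. Their sides have total sizes at most $as$ and $s$. The expander mixing lemma for the Cayley graph of $\Sigma$ bounds the error on one rectangle by $\beta n\sqrt{|Y||K|}$. Cauchy–Schwarz gives
$$|\widehat b-b|\le\ell\beta(n/s)\sqrt a\le\eta\sqrt a .$$
Since $a(Q')\le2a(Q)$, using $\widehat b$ alters the mean change by at most $4\eta$. Compute the estimated mean change to within $\eta/2$ for every nonzero $\chi$, and choose the least. Its true mean change is at most $21\eta$.

There are $\widetilde O(1)$ evaluations in all, each costing $\widetilde O(n^2G^3)$. ∎

## 5 Circuit operations on packets

We turn to Theorem 1.1, with fresh notation. A circuit computes a continuous function, so it cannot turn a comparison into a bit. If two scores differ by a tiny amount, their order can control only signals of proportionate size, and an input may contain gaps of many unrelated sizes. We therefore attach a size to every discrete message.

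Write $z_+=\max(z,0)$ and $\operatorname{clip}(z,t)=\max(-t,\min(z,t))$. A *packet* with *amplitude* $\mu\ge0$ and *address* $a\in\{0,1\}^b$ is the tuple of wires $(\mu,\mu a_1,\dots,\mu a_b)$. It is *active* if $\mu>0$. Three operations are immediate.

- Taking the minimum of every coordinate with a wire $t\ge0$ *lowers* the amplitude to $\min(\mu,t)$. Two packets can thus be concatenated at their smaller amplitude.
- A Boolean circuit can be applied to the address, with $\min$ for conjunction and $z\mapsto\mu-z$ for negation.
- For a list of wires, called *tests*, let the *margin* $\mu$ be their least absolute value. Their signs form a packet of amplitude $\mu$, in which the test $t$ has coordinate $\min(\mu,t_+)$.

In the following lemmas, sizes are $n^{O(1)}$ and addresses have $O(\log n)$ bits.

**Lemma 5.1 (Compaction).** *For $s\le N$, a circuit of size $\widetilde O(N)$ maps $N$ packets to $\widetilde O(s)$ packets. Every active output has the address of an active input. If at most $s$ inputs are active, each reappears with at least its own amplitude.*

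*Proof.* We use nonadaptive conflict resolution in the manner of Komlós and Greenberg [KG]. Consider an $s$-wise independent hash function from a universe of size $2^b$ into $256s$ cells, with $s$ rounded up to a power of two. Insert the elements of a fixed set of size $s'\le s$ one at a time. The probability that at least $s'/4$ land in occupied cells is at most $2^{s'}256^{-s'/4}=2^{-s'}$. Otherwise more than half end up alone in their cells.

By a union bound, there are $b+2$ functions such that, for every nonempty set of size at most $s$, one of them isolates more than half of its elements. Repeat this list $1+\log_2s$ times, obtaining $T=\widetilde O(1)$ rounds.

Hash the input positions. In a round, two inputs *conflict* if they share a cell. For the current amplitudes $\mu_q$, put
$$w_q=\mu_q-\max\big(\{0\}\cup\{\min(\mu_q,\mu_{q'}):q'\text{ conflicts with }q\}\big).\tag{2}$$
Prefix and suffix maxima compute these values in linear size. Of two conflicting inputs, at most one has $w_q>0$. Each cell outputs $T$ times the coordinatewise maximum of its packets lowered to $w_q$. Then $\mu_q$ is replaced by $\mu_q-w_q$.

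An input with no active conflict becomes inactive. If at most $s$ inputs start active, none is active after $T$ rounds. Each has then delivered at least a $1/T$ fraction of its amplitude in some round. ∎

**Lemma 5.2 (Tables).** *Fix $\xi>0$. Given $N$ packets with amplitudes $\mu_q$ and addresses $a_q\in[U]$, circuits of size $O((N+U)n^\xi)$ perform the following tasks.*

- *Read: given nonnegative wires $t_1,\dots,t_U$, output $\min(\mu_q,t_{a_q})$ for each $q$.*
- *Write: output, for each $a$, the largest amplitude of a packet with address $a$, or zero if there is none.*

*Proof.* For $R$ packets, run the preceding rounds with $s=R$, hashing addresses instead of positions. Two packets now conflict if their addresses differ and share a cell. Polynomials over a finite field supply the hash functions. Boolean circuits on pairs of packets then evaluate (2), and the whole gadget has size $\operatorname{poly}(R,\log n)$. A packet with address $a$ reappears, with at least its amplitude, in the cell of $a$ in some round.

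Let $R$ be a sufficiently small power of $n$, and pad $N$ to $R^D$, where $D=O(1)$. We build $D$ layers. A node of layer $d$ holds one packet and is indexed by a block of $R^d$ inputs and a sequence of $d$ pairs (round, cell). The $R$ nodes with sibling blocks and equal sequences enter one gadget, whose outputs form nodes of the next layer. Layer $d$ has $N(256T)^d=\widetilde O(N)$ nodes.

Join each gadget input to each output by an edge. Its *strength* is the smaller amplitude if the addresses agree, and zero otherwise. An address $a$ can occur at only $T^D$ fixed nodes of the last layer. Join these to a terminal for $a$, with strength equal to the node's amplitude if its address is $a$, and zero otherwise.

The largest bottleneck strength of a forward path from input $q$ to terminal $a$ is $\mu_q$ if $a=a_q$, and zero otherwise. A backward max–min evaluation performs the read, and a forward one performs the write. ∎

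The last two tools use quantiles, as in Matoušek's dominance product [Mat]. The *$\beta$-quantiles* of $N$ wires are the order statistics whose ranks are multiples of $\lceil N/\beta\rceil$. A sorting network computes them in size $\widetilde O(N)$. An interval that avoids them contains at most $N/\beta$ entries.

**Lemma 5.3 (Close pairs).** *Given lists $(u_i),(v_j)$ of $m$ wires and $\beta\le m$, a circuit of size $\widetilde O(m\beta+m^2/\beta)$ computes $O(\beta)$ sorted* landmarks *$c_g$ and $\widetilde O(m^2/\beta)$ packets. Suppose no landmark lies between $u_i$ and $v_j$, and both have distance at least $d>0$ from every landmark. Then some packet of amplitude at least $d$ names $i$, $j$ and the gap $(c_g,c_{g+1})$ containing them.*

*Proof.* The landmarks are the $\beta$-quantiles and the extremes of both lists. For each gap, give an entry $z$ the amplitude $\min(z-c_g,c_{g+1}-z)_+$. At most $m/\beta$ entries of each list are active. Compact both lists and concatenate all pairs of resulting packets. ∎

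**Lemma 5.4 (Scales).** *Let $K\in\{2,8\}$. From $N$ nonnegative entries and a wire $t\ge0$, we can compute $O(\beta)$* scales *in size $\widetilde O(N+\beta)$. For each point $0<x\le t$ there is a scale $q\ge x$ such that at most $N/\beta$ entries lie in $(2K^2x,Kq]$.*

*Proof.* Take the $\beta$-quantiles and $t$, together with their multiples by $1/(2K)$. Among the quantiles and $t$, let $q_0$ be the least that is at least $x$. If $q_0\le2Kx$, take $q=q_0$, and the interval is empty. Otherwise take $q=q_0/(2K)$. Then $[x,Kq]$ contains no quantile. ∎

In each application, $t$ is the maximum of the points at which we use the lemma.

## 6 Listing inside a circuit

### 6.1 Parameters and random choices

Let $r$ be a large power of $16$, and put
$$m=r^{200},\qquad n=m^7,\qquad L=m^5 .$$
Padding $n$ to this form costs a constant factor. Split the product into $(n/m)^3$ *tiles*, each a product of $m\times m$ matrices. Every tile has independent random constants, which Section 8 fixes. A *random factor* is uniform on $\{1,1+1/L,\dots,2-1/L\}$.

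We use two kinds of scalar multiples.

- We multiply by dyadic rationals of $O(\log n)$ bits, with only a bounded number of nonintegral factors on any path. To simulate this, store each wire multiplied by a known power of two, at a cost of $O(\log n)$ per gate. The final packets come out with larger amplitudes, which is harmless.
- We need certain wires multiplied by $\Gamma=2^{m^2}$. None of these wires depends on another such multiple. Since circuits are positively homogeneous, a second copy of their subcircuit, run on $\Gamma A$ and $\Gamma B$, supplies them. Forming $\Gamma A$ and $\Gamma B$ costs $O(n^2m^2)$ gates, once for all tiles.

**The winner rule.** Given nonnegative wires $z_1,\dots,z_H$ with maximum $z^*$, take fresh random factors $\rho_o$ and put
$$w_o=\Big(\rho_oz_o-\max_{o'\ne o}\rho_{o'}z_{o'}\Big)_+ .$$
At most one $w_o$ is positive, and for that index $z_o\ge z^*/2$. The rule *succeeds* if $\max_ow_o\ge2z^*/L$.

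It fails with probability at most $9H/L$. Indeed, fix $o$ with $z_o\ge z^*/2$ and condition on the other factors. At most nine values of $\rho_o$ put $\rho_oz_o$ within $2z^*/L$ of the maximum of the others.

**Regular tiles.** Each tile has one further random factor $\rho$. It appears in tests $z-\rho q$, where $z$ and $q\ge0$ do not depend on $\rho$. Such a test has absolute value below $q/L$ with probability at most $2/L$. Call the tile *regular* if this happens for no test and all winner rules succeed.

The total number of tests and inputs to winner rules will be below $m^3$. On each input, a tile is therefore regular with probability $1-O(m^{-2})$. Regularity will be used only to bound costs.

### 6.2 Reading one of many lists

We have $m^2$ pairs of indices and $H$ *options*. An option designates one index of the pair as its *owner*. It has a list of global tests and, for each owner $a$, a list of own tests. Their signs determine Boolean matrices $X$ and $Y$ with inner indices $(t,g)\in[m]\times[\beta]$. Row $a$ of $X$ comes from the own tests of $a$, and $Y$ comes from the global tests. The tests and these computations have size $\widetilde O(\beta m^2)$. For each $a,t$, at most one $g$ has $X_{a,(t,g)}=1$.

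At a pair with owner $a$ and other index $b$, the *list* of the option is
$$\{(t,g):X_{a,(t,g)}=Y_{(t,g),b}=1\}.$$
Its *margin* $\mu_o$ is the margin of the global tests together with those of $a$. The pair also supplies a *bid* $z_o\ge0$ for each option.

Fix $s$ with $m/s$ a power of four. Put $z'_o=\min(z_o,L\mu_o)$ if the list has at most $s$ elements, and $z'_o=0$ otherwise. Let $z^*=\max_oz'_o$.

**Lemma 6.1 (Listing).** *A circuit of size $\widetilde O\big(H\beta m^{\log_27}+n^\xi(Hm^2+m^2\sqrt{ms})\big)$ computes a wire $\kappa\ge0$ and $\widetilde O(\sqrt{ms})$ packets for each pair, with the following properties.*

*(a) If $\kappa>0$, there is an option $o$ with positive margin and $z_o\ge\kappa$ whose whole list is delivered. That is, each element is named, together with the pair and $o$, by a packet of amplitude at least $\kappa$.*

*(b) If the tile is regular and every option with $z'_o>0$ has $\mu_o\le z^*$, then $\kappa\ge z^*/2$.*

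*Proof. Products with a Boolean operand.* Fix an option, and let $\mu_0$ be the margin of its global tests. Compute the binary expansions of Strassen's linear forms in $Y$ by a Boolean circuit at amplitude $\mu_0$. If a bit is represented by a wire $t\in\{0,\Gamma\mu_0\}$ and $|z|\le\Gamma\mu_0$, then $\operatorname{clip}(z,t)$ is the product of $z$ and that bit.

We can thus multiply a real matrix by $Y$ exactly, in size $\widetilde O(\beta m^{\log_27})$, if its entries have magnitude at most $(4m)^m\mu_0$. For entries of magnitude at most $\mu_0$, a factor $m^{O(1)}$ can replace $\Gamma$. The rows of the real matrix may have unrelated magnitudes.

*Choosing an option.* Scale each row of $X$ by its owner's margin, which is at most $\mu_0$, and multiply by $Y$. At each pair we obtain $\mu_o\nu$, where $\nu$ is the length of the list. The wire $\min(\mu_o,(s+1)\mu_o-\mu_o\nu)_+$ equals $\mu_o$ if $\nu\le s$, and zero otherwise. This gives $z'_o$. Apply the winner rule to the $z'_o$, and put
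$$\kappa=\max_o\,\min(z'_o,\,Lw_o-\mu_o)_+ .$$
No multiple by $\Gamma$ has been used so far. Under the hypotheses of (b), the winner has $Lw_o-\mu_o\ge z^*$, which proves (b).

*Packing.* Split the indices $t$ into chunks of size $K=\sqrt{m/s}$, numbered from zero, and put $M=4K$. Scale the entries of $X$ in chunk $c$ by $\mu_oM^c$. Each scaled entry is the minimum of $\mu_oM^c$ and $\Gamma\mu_oX_{a,(t,g)}$. Multiplying by $Y$ gives
$$Z_o=\mu_o\sum_c\nu_cM^c,$$
where $\nu_c\le K$ counts the list elements in chunk $c$. At each pair form
$$Z=\max_o\min(Z_o,\Gamma w_o),\qquad \mu=\max_o\min(\mu_o,\Gamma w_o).$$
If $\kappa>0$, the winner has $w_o>\mu_o/L$, and hence $Z=Z_o$ and $\mu=\mu_o$.

*Unpacking.* Process the chunks from the highest. With $h=\mu M^c$, the current remainder is $Z=(\nu_c+\phi)h$ for some $0\le\phi\le1/2$. For $e=\log_2K,\dots,0$, the wire $\min(h,\,2(Z-2^eh)+h)_+$ is $h$ times bit $e$ of $\nu_c$. Subtract $2^e$ times this wire from $Z$ and continue. The maximum of these wires is at least $\mu$ for a nonempty chunk and is zero for an empty one.

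For each chunk, form a packet of amplitude $\kappa$ naming the pair, the winner and the chunk, and lower it to $L$ times that maximum. Since $L\mu\ge\kappa$, the nonempty chunks keep amplitude $\kappa$. There are at most $s$ of them. Compact, and expand each resulting packet into the $K$ indices of its chunk. This costs $\widetilde O(m/K+sK)=\widetilde O(\sqrt{ms})$ per pair.

Finally, for each option, owner and $t$, store the index $g$ as a packet of amplitude $L\mu_o$, using a default index if there is none. Read its coordinates by Lemma 5.2 and append them. If $\kappa=0$, all packets of the pair are inactive. ∎

### 6.3 Triples below a threshold

Lemma 6.1 reads lists only at a few scales attached to single indices. The next lemma allows a separate threshold for every pair. Each pair reads its list at roughly the largest scale at which the list is short, and it raises a flag if that scale is too small.

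**Lemma 6.2.** *Let $x_{ik},\theta_{ij},y_{kj}$ be nonnegative $m\times m$ arrays of wires, independent of the random factors, and let $R=r^8$. A circuit of size $\widetilde O(R^4m^{\log_27}+n^\xi m^3/r^4)$ computes $\widetilde O(m^3/r^4)$ packets and wires $f_{ik}\ge0$ with the following properties.*

*(a) If $x_{ik}>0$ and $\max(\theta_{ij},y_{kj})\le x_{ik}$, then $f_{ik}\ge x_{ik}$ or a packet of amplitude at least $x_{ik}$ names $(i,j,k)$.*

*(b) The expected number of positive $f_{ik}$ is $O(m^2/R+RN/m)$, where $N$ counts the triples with $x_{ik}>0$ and $\max(\theta_{ij},y_{kj})\le512x_{ik}$.*

*Proof.* Apply Lemma 5.4 with $K=8$ and $\beta=8R$ to each row $\theta_{i\cdot}$ and each row $y_{k\cdot}$. This gives the own scales of $i$ and of $k$. Apply it with $K=2$ and $\beta=R^3$ to all entries of $\theta$ and $y$ together, giving global scales.

An option for the pair $(i,k)$ consists of a choice of owner, an own scale $q$ and a global scale $q'$. When $i$ is the owner, the own tests are $q$ and all $\theta_{ij}-\rho q$. The global tests are $q'$ and all $y_{kj}-\rho q'$. The list is
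$$\{j:\theta_{ij}<\rho q,\ y_{kj}<\rho q'\},$$
and the bid is $\min(q,q')$. Options owned by $k$ are symmetric. There are $O(R^4)$ options. Apply Lemma 6.1 with $s=m/R$, and put $f_{ik}=(2x_{ik}-\kappa)_+$.

Write $x=x_{ik}$. If $\kappa<x$, then $f_{ik}\ge x$. Otherwise the delivered option has $q,q'\ge x$ and no vanishing test, so it lists every required $j$. This proves (a).

For (b), irregular tiles contribute $O(1)$ in expectation, so assume the tile is regular. A pair with $x=0$ has $f_{ik}=0$. Apart from at most $2N/s$ pairs, a pair with $x>0$ has at most $s/2$ indices $j$ with $\max(\theta_{ij},y_{kj})\le512x$.

For such a pair, take the own scales of $i$ and $k$ for the point $4x$. Let $q$ be the smaller, say that of $i$. Each of the two rows has at most $s/8$ entries in $(512x,8q]$. Let $q'$ be the global scale for the point $q$. The list of this option has at most $s$ elements, unless more than $s/4$ entries of $y_{k\cdot}$ lie in $(8q,2q']$.

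For fixed $i$ and $q$, the exception occurs for at most $(2m^2/R^3)/(s/4)=8m/R^2$ indices $k$. Summing over all owners and own scales excludes $O(m^2/R)$ pairs.

For every remaining pair, regularity gives $L\mu_o\ge q$ for this option, so $z^*\ge4x$. Every option has $\mu_o\le z_o$, so $z'_o>0$ implies $\mu_o\le z'_o$. Lemma 6.1(b) gives $\kappa\ge2x$, and hence $f_{ik}=0$. ∎

## 7 Settling the outputs of a tile

Within a tile, write $s_{ij}(k)=A_{ik}+B_{kj}$. Sample $r^{12}$ candidates independently and uniformly, and call the first $r$ samples *pivots*. Let $C_{ij}$ be the least score in the whole sample. For a pivot $p$, put
$$\theta^p_{ij}=s_{ij}(p)-C_{ij}\ge0,\qquad \delta_{ij}=\min_{\text{pivots }p}\theta^p_{ij}.$$
For each pivot $p$ and candidate $k$, put $u_i=A_{ik}-A_{ip}$ and $v_j=B_{pj}-B_{kj}$, so that $s_{ij}(p)-s_{ij}(k)=v_j-u_i$. Apply Lemma 5.3 to these two lists with $\beta=r^2$, obtaining landmarks $c_g$. The notation $u_i,v_j,c_g$ suppresses $p$ and $k$.

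A weak packet cannot fetch $u_i$ and $v_j$ themselves, but it can fetch their offsets from a nearby landmark. Define the *radius* of an address $(i,j,k,p,g)$ as $\max(|u_i-c_g|,|v_j-c_g|)$. A *flag* is a nonnegative wire attached to a fixed set of addresses. It stands for packets at all these addresses, with its value as amplitude. The *load* is the total size of the sets attached to positive flags.

An output $(i,j)$ is *settled* if one of the following holds:

- A pivot attains its minimum.
- A packet or flag carries an address $(i,j,k,p,g)$, with $k$ a minimizer, at amplitude at least $2^{-30}$ times the radius.

**Lemma 7.1.** *A random circuit of size $\widetilde O(n^\xi m^3/r^{1/4})$ produces $\widetilde O(m^3/r^{1/4})$ packets and $O(m^2r^3)$ flags. For every input and every random choice, all outputs are settled. For every input, the expected load is $O(m^3/r)$.*

*Proof.* Fix an output and a minimizer $k$, and drop the subscripts $i,j$. For a pivot $p$, let $e=v-u\ge\theta^p$. We may assume $e>0$ for every pivot. Each pivot falls into at least one of three cases:

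- **(N)** No landmark lies in $[u-2^{-25}e,\ v+2^{-25}e]$.
- **(X)** Some landmark $c$ lies in $[u+e/2,\ v+2^{-25}e]$.
- **(Y)** Some landmark $c$ lies in $[u-2^{-25}e,\ v-e/2]$.

In cases (X) and (Y), the address with landmark $c$ has radius at most $2e$. Transposing the tile replaces $(u,v,c)$ by $(-v,-u,-c)$ and exchanges these two cases. We describe Steps 2, 4 and 5 for case (X) and include their transposes in the circuit. Steps 1 and 3 are shared.

*Step 1: no nearby landmark.* Emit each packet of Lemma 5.3 with both ends of its gap. These are $\widetilde O(m^3/r)$ packets. In case (N), let $d>2^{-25}e$ be the distance from $\{u,v\}$ to the landmarks. One emitted address has amplitude at least $d$ and radius at most $d+e$. The output is settled.

*Step 2: large improvements.* For each $p,g$, apply Lemma 6.2 to
$$x_{ik}=2^{-11}(c_g-u_i)_+,\qquad\theta_{ij}=\theta^p_{ij},\qquad y_{kj}=(c_g-v_j)_+ .$$
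Append $p,g$ to its packets, and attach $f_{ik}$ to the $m$ addresses $(i,\cdot,k,p,g)$. In case (X) we have $x_{ik}\ge2^{-12}e\ge y_{kj}$. The output is therefore settled if $\theta^p\le2^{-12}e$.

A triple counted by $N$ satisfies $v_j-u_i\ge\frac34(c_g-u_i)>\theta^p_{ij}$, so its score is below $C_{ij}$. The expected number of candidates below the minimum of $r^{12}$ samples is at most $m/r^{12}$. Hence $\mathbb EN\le m^3/r^{12}$, and the $O(r^3)$ applications have expected load $O(m^3/r)$.

We may now assume that every pivot is in case (X) or (Y) and has $e<2^{12}\theta^p$. In particular, $\delta>0$. The remaining flags are each attached to all $O(mr^3)$ addresses of one output. Such a flag settles the output if its value is at least $\delta/2$, as a pivot with $\theta^p=\delta$ shows.

*Step 3: one pivot per output.* Apply the winner rule to the values $(\delta-128(\theta^p-\delta))_+$, whose maximum is $\delta$. Put $\pi_p=\min(\delta,Lw_p)$, and create the flag $\delta-\max_p\pi_p$. In a regular tile the winner has $\pi_p=\delta$, so this flag is zero.

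If the flag does not settle the output, a unique pivot $p$ has $\pi_p>0$. It satisfies
$$\theta^p-\delta<\delta/128,\q\text{and}\quad \delta\le e\le2^{13}\delta .$$
Fix this pivot. By symmetry, assume it is in case (X), with landmark $c$. Then $c-u\in[\delta/2,2^{14}\delta]$.

*Step 4: levels of a row.* For each $i,p,g$, apply Lemma 5.3 with $\beta=r^4$ to the list of values $c_g-u_i$, indexed by $k$, and the list $(\delta_{ij})_j$. Emit its packets with addresses $(i,j,k,p,g)$. These are $\widetilde O(m^3/r)$ packets.

Consider the application belonging to $i$, $p$ and $c$. If it has no landmark in $[\delta/4,2^{15}\delta]$, our address receives amplitude at least $\delta/4$, and the output is settled.

The *levels* of row $i$ are the numbers $2^{-t}z_+$, where $0\le t\le19$ and $z$ is a landmark of one of these applications for row $i$. There are $O(r^7)$ of them. If our output is not yet settled, some level lies in $[\delta/32,\delta/16]$.

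*Step 5: listing at a level.* Apply Lemma 5.4 with $K=2$ and $\beta=r^{15}$ to all $O(r^3m^2)$ values $(c_g-v_j)_+$, giving global scales. An option for the pair $(i,j)$ is owned by $i$ and consists of a pivot $p$, a level $\lambda$ of row $i$ and a global scale $q'$.

The own tests are $2^{-9}\lambda$ and all $c_g-u_i-\rho\lambda$. The global tests are all $c_g-v_j-\rho q'$. Put $X_{i,(k,g)}=1$ if $g$ is the first index with $c_g-u_i>\rho\lambda$, and put $Y_{(k,g),j}=1$ if $c_g-v_j<\rho q'$. The bid is
$$\min(\pi_p,\ 2\delta-8\lambda,\ 2^{12}q'-\delta)_+ .$$
Apply Lemma 6.1 with $s=m/\sqrt r$, and emit its $\widetilde O(m^3/r^{1/4})$ packets. Create the flag $(D-2^{12}\kappa)_+$, where
$$D=\max_{\text{levels }\lambda}\ \min(\delta,\ 64\lambda-\delta,\ 2\delta-16\lambda)_+ .$$

At our output, $D=\delta$. Either the flag settles it, or $\kappa\ge2^{-13}\delta$. In the second case the delivered option has a positive bid. It therefore uses our pivot, and it has $\lambda<\delta/4$ and $q'>2^{-12}\delta\ge2^{-25}e$.

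Since $c-u\ge\delta/2>\rho\lambda$, the index $g$ selected by $X$ exists and satisfies $u<c_g\le c\le v+2^{-25}e$. Thus $(k,g)$ is in the list. Its radius is at most $2e\le2^{14}\delta$, so the output is settled.

*The load of Step 5.* Irregular tiles contribute $O(mr^3)$ to the expected load. In a regular tile, consider any output with $D>0$. Some level has $\delta/64<\lambda<\delta/8$. Take the option formed by this level, the winning pivot of Step 3 and the global scale $q'$ for the point $\lambda/32$. Its bid is $\delta$, and regularity gives $L\mu_o\ge\min(\lambda,q')\ge2^{-11}\delta$.

Suppose its list has at most $s$ elements. Then $z^*\ge2^{-11}\delta$. Every option with a positive bid has margin at most $2^{-11}\delta$, because of the test $2^{-9}\lambda$. Lemma 6.1(b) gives $\kappa\ge2^{-12}\delta$, so the flag is zero.

It remains to count the outputs where this list is long. Its elements are of two kinds.

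- If $c_g-v_j\le\lambda/4$, then $v_j-u_i>3\lambda/4>\theta^p-\delta$. Such a candidate beats every pivot. More than $s/2$ candidates do so with probability at most $\exp(-\sqrt r/2)$.
- Otherwise $c_g-v_j\in(\lambda/4,2q']$. This interval contains $O(m^2/r^{12})$ entries. For fixed $i$ and $\lambda$, only $O(m/r^{11.5})$ columns have more than $s/2$ of them.

Summing over the $O(mr^7)$ choices of $i,\lambda$, the expected number of positive flags is $O(m^2/r^4)$. Their expected load is $O(m^3/r)$.

*Size.* Step 2 uses $O(r^{35})$ options altogether. Step 5 uses $O(r^{23})$ options with $\beta=O(r^2)$. Since $m^{3-\log_27}>r^{38}$, all matrix products cost $\widetilde O(m^3/r^3)$. The packets of Step 5 dominate the size. ∎

## 8 Assembling the circuit

*Proof of Theorem 1.1.*

*Fixing the random constants.* The input has $2n^2=2m^{14}$ coordinates, and there are $m^{18}$ tiles. For a fixed input, their loads are independent, lie in $[0,O(m^3r^3)]$ and have expectation $O(m^3/r)$. By Hoeffding's inequality, the total load is $O(n^3/r)$ except with probability $\exp(-\Omega(m^{18}/r^8))$.

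The flags of a tile use fewer than $m^3$ gates and fewer than $m^3$ random bits. Once the random bits and the selected argument of every minimum are fixed, each wire is a linear form in the input. Collect these forms, and the differences between the two arguments of each minimum, over all tiles and all such choices. This gives $2^{O(m^3)}$ forms, whose signs determine the load for every random choice.

In dimension $2m^{14}$ these forms have $2^{O(m^{17})}$ sign patterns. Since $m=r^{200}$, a union bound gives one choice of constants for which the total load is $O(n^3/r)$ on *every* real input. Fix this choice.

*Expanding flags.* The sets attached to flags have two possible sizes. For each size, regard all flags of all tiles as packets naming themselves, and compact them with the capacity given by the load bound. Expand each resulting packet into its addresses. Append the name of its tile to every other packet, and multiply all amplitudes by $2^{30}$.

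We now have $\widetilde O(n^3/r^{1/4})$ packets. At every tile output whose minimum is not attained by a pivot, some packet names a minimizer and has amplitude at least its radius.

*Evaluating packets.* The positive and negative parts of all offsets $v_j-c_g$ and $c_g-u_i$ form a table of size $O(n^3r^3/m)$. A packet of amplitude $\mu$ reads four entries by Lemma 5.2 and computes
$$\widehat e=\big(\operatorname{clip}(v_j-c_g,\mu)+\operatorname{clip}(c_g-u_i,\mu)\big)_+ .$$
If either offset is below $-\mu$, then $\widehat e=0$. Otherwise clipping increases neither offset. Hence $\widehat e\le(v_j-u_i)_+$ always, with equality when $\mu$ is at least the radius.

Double the packet, lower it to $\widehat e$, and write it to the address consisting of its tile and $(i,j,p)$. Let $E_{ijp}$ be the resulting entry. Then
$$\min_{\text{pivots }p}\big(s_{ij}(p)-E_{ijp}\big)$$
is never below the minimum of the tile at $(i,j)$. It equals that minimum because the output is settled. Taking minima over the tiles gives $A\star B$.

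*Size.* The circuit has size $\widetilde O(n^{3+\xi}/r^{1/4})=\widetilde O(n^{3-1/5600+\xi})$. With $\xi=1/20000$ this is $O(n^{2.9999})$, with polynomial slack. For distances, put zeros on the diagonal and square $\lceil\log_2n\rceil$ times. The slack absorbs this factor. ∎

## 9 Conclusion

Kerr's cubic bound fails as soon as subtraction is allowed, even for a fixed sequence of operations that must be exact on all real inputs. With branching and unit-cost additions, real-weight APSP has deterministic exponent at most $11/4$.

We have not optimized the circuit exponent. Both constructions form numbers exponentially larger than their inputs. We do not know whether either bound survives when every register must hold a combination of the inputs with polynomially bounded coefficients.

## References

[AGHP] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3, 1992.

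[AV] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[BCS] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[CIMY] T. M. Chan, R. Itakura, Z. Ma, Y. Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012.

[CVX22] T. M. Chan, V. Vassilevska Williams, Y. Xu. Hardness for triangle problems under even more believable hypotheses: reductions from real APSP, real 3SUM, and OV. STOC 2022.

[CVX23] T. M. Chan, V. Vassilevska Williams, Y. Xu. Fredman's trick meets dominance product. STOC 2023.

[EZ] I. B. Essayag, A. L. Zabokritskiy (Yohananov). Faster deterministic all-pairs shortest paths with real edge weights. arXiv:2611.17215.

[FGK] S. Fomin, D. Grigoriev, G. Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. *Foundations of Computational Mathematics* 16, 2016.

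[FPS] N. Fischer, A. Polak, J. Schmidt. Real-to-integer reduction for all-pairs shortest paths. arXiv:2611.04847.

[Fre] M. L. Fredman. New bounds on the complexity of the shortest path problem. *SIAM Journal on Computing* 5, 1976.

[HS] C. Hertrich, L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. IPCO 2023.

[Juk] S. Jukna. *Tropical Circuit Complexity*. Springer, 2023.

[Ker] L. R. Kerr. *The Effect of Algebraic Structure on the Computational Complexity of Matrix Multiplication*. PhD thesis, Cornell University, 1970.

[KG] J. Komlós, A. G. Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. *IEEE Transactions on Information Theory* 31, 1985.

[Mat] J. Matoušek. Computing dominances in $E^n$. *Information Processing Letters* 38, 1991.

[OAI] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

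[Str] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik* 13, 1969.

[VEF] Virtual extended formulations from efficient optimization. arXiv:2612.21167.

[Wil] R. R. Williams. Faster all-pairs shortest paths via circuit complexity. *SIAM Journal on Computing* 47, 2018.

[Yuv] G. Yuval. An algorithm for finding all shortest paths using $N^{2.81}$ infinite-precision multiplications. *Information Processing Letters* 4, 1976.
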